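# Sharp Convergence Rates for Chance-constrained Two-stage Unit Commitment with Latin Hypercube and Merged Scenarios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Guan, and Wang gave a convergence result for the sample average approximation (SAA) of their chance-constrained two-stage unit commitment model. It has no rate, and it rests on independent sampling, although their algorithm uses Latin hypercube sampling (LHS). We prove finite-sample bounds that cover both, for any wind law whose negative part is sub-Gaussian, including nonnegative and normal wind. With $N$ scenarios, $T$ hours, risk level $\epsilon$, and fixed confidence, the relative risk error under LHS is $O(\sqrt{T/(\epsilon N)})$. If the hourly totals are independent and stratified, it is $O(\sqrt{T/N}+T/(\epsilon N))$. For arbitrary dependence, merging $\lceil 1/(4\epsilon)\rceil$ draws into each scenario and adjusting the sample risk level gives $O(\sqrt{T/N})$, independently of $\epsilon$. For independent continuous hours, and accuracy at all levels up to $2\epsilon$, no equally weighted scenario set improves the order of the second rate when $N\le T^2/\epsilon^2$. In the same setting, no choice of merged scenarios improves the third when $N\le T^2$. For a feasible problem, values and solutions converge almost surely if the optimal value is left-continuous in the risk level, or if that level is relaxed by a suitable vanishing amount.**

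***Index Terms*—Unit Commitment, Chance Constraints, Sample Average Approximation, Latin Hypercube Sampling, Discrepancy.**

## NOMENCLATURE

**A. Sets and Indices**

- $BW$: buses with wind farms, indexed by $b$.
- $t=1,\dots,T$: operating hours.
- $j=1,\dots,N$: scenarios.
- $X$: first-stage decisions that satisfy the deterministic constraints.

**B. Parameters**

- $\epsilon\in(0,1)$: risk level.
- $\beta\in(0,1)$: required share of wind utilization.
- $\gamma_t\ge0$: unit shortage penalty in hour $t$.
- $\bar q$: largest hourly system demand.
- $w_{bt}(\xi)$: random wind output at bus $b$ in hour $t$.
- $W_t(\xi)=\beta\sum_b w_{bt}(\xi)$: hourly total to be covered, with distribution function $F_t$.
- $C,c$: positive absolute constants, which may change between occurrences.

**C. Decision Variables**

- $x$: all first-stage variables, binary and continuous.
- $\hat q_t^b$: wind power committed at bus $b$ in hour $t$.
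- $Q^W$: vector of the hourly commitments $Q_t^W=\sum_b\hat q_t^b$.

## I. INTRODUCTION

A requirement to use most of the available wind with high probability adds a joint chance constraint to unit commitment. Wang, Guan, and Wang [1] combined this constraint with a second-stage shortage penalty. They solved the resulting chance-constrained two-stage (CCTS) program by SAA. Every scenario adds a binary variable, so the number of scenarios needed for a given accuracy is a central question.

Proposition 1 of [1] states that SAA values and solutions converge with probability one. It gives no rate. Its proof builds on the result of Pagnoncelli et al. [2] for independent draws, so it does not cover the LHS scenarios used in [1].

Finite-sample guarantees for independent draws were obtained by Luedtke and Ahmed [3]. The bounds of Li et al. [4] show that, up to logarithms, $T/(\epsilon\rho^2)$ draws control the risk to relative accuracy $\rho$. The factor $1/\epsilon$ is unavoidable for such draws, because the frequency of one event of probability $\epsilon$ has relative variance $(1-\epsilon)/(\epsilon N)$. Nemirovski and Shapiro [5], Barrera et al. [6], Blanchet et al. [7], and Choi et al. [8] reduced this dependence under distributional or structural assumptions. For arbitrary laws, the sparsification theorems of Brakensiek and Guruswami [9] and Lovett et al. [10] can be applied to a large sample. They show that weighted scenario sets of size $T/\rho^2$ times a polylogarithm of $T/(\epsilon\rho)$ exist.

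LHS was introduced by McKay et al. [11], and Stein [12] showed that it asymptotically removes the additive part of the variance. Homem-de-Mello [13] studied SAA under non-independent sampling. Drew and Homem-de-Mello [14] obtained exponential bounds for separable and coordinatewise monotone integrands. For the uniform law, Gnewuch and Hebbinghaus [15] and Doerr et al. [16] showed that the absolute error of LHS over anchored boxes has order $\sqrt{T/N}$. These results do not give a relative bound for small risks under a general wind generator.

In this paper, we strengthen Proposition 1 of [1] to the guarantees in Table I, and we prove lower bounds for the last two.

**TABLE I. Scenarios sufficient for relative risk error $\rho$ at fixed confidence**

| Scheme | Dependence between hours | Order of $N$ |
|---|---|---|
| G: LHS with any generator | arbitrary | $T/(\epsilon\rho^2)$ |
| S: LHS of the hourly totals | independent | $T/\rho^2+T/(\epsilon\rho)$ |
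| M: merged scenarios | arbitrary | $T/\rho^2$ |

Several ingredients come from earlier work. Our concentration bound for LHS follows from the permanent inequality of Carlen, Lieb, and Loss [17] by a standard tensorization. The chaining argument is of the type used in [15] and [18]. The estimator behind Scheme M is the pooled-testing estimator [19], and scenario grouping was used by Deng et al. [20] to obtain relaxations. The lower bound correlates signs with their neighbors in a sparse graph, as in Barak et al. [21].

Section II states the model. Section III presents the schemes and the results. Section IV gives the mixed-integer formulation, and Section V concludes. The propositions are proved in the appendices.

## II. MATHEMATICAL FORMULATION

### A. Problem Formulation

Let $X$ be defined by constraints (5)–(16) and (19) of [1], and let $f_0$ be the generation cost. We use only that $X$ is compact, $f_0$ is continuous, and $0\le\hat q_t^b\le\bar q$ on $X$. The objective is

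$$f(x)=f_0(x)+\sum_{t,b}\gamma_t\,E\big[(\hat q_t^b-w_{bt}(\xi))^+\big].\tag{1}$$

Throughout, we assume that $Y=\sum_{t,b}\gamma_t(-w_{bt})^+$ is sub-Gaussian. This means that $\|Y\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}\|Y\|_{L^r}$ is finite. The assumption holds for normal wind, and $Y=0$ for nonnegative wind. Put

$$\Gamma=\bar q\,|BW|\sum_t\gamma_t+\|Y\|_{\psi_2}.$$

### B. Chance Constraint Description

For $q\in(-\infty,\infty]^T$, define the risk

$$p(q)=\Pr(W_t>q_t\text{ for some }t).$$

This function is lower semicontinuous. Under Policy 3 of [1], the true problem at level $\eta$ is

$$\theta(\eta)=\min\{f(x):x\in X,\ p(Q^W)\le\eta\},\tag{2}$$

with $\min\emptyset=+\infty$.

We state the results for this policy. Our bounds are uniform in $q$, so they also cover Policy 2, whose constraints use vectors $q$ with one finite entry. For Policy 1, Schemes G and M apply with $W$ replaced by the single daily total.

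## III. SAMPLE AVERAGE APPROXIMATION

### A. Scenario Generation

A *generator* is a measurable map $\Psi$ on $[0,1]^n$ that sends the uniform law to the wind law. An LHS sample $U^1,\dots,U^N$ is given by

$$U_k^j=(\pi_k(j)-V_{jk})/N.$$

The $\pi_k$ are uniform permutations of $\{1,\dots,N\}$, the $V_{jk}$ are uniform on $(0,1)$, and all of these are independent.

*1) Scheme G:* Take any generator and an LHS or independent uniform sample, and set $\xi^j=\Psi(U^j)$. Let $\hat p(q)$ be the fraction of scenarios with $W_t(\xi^j)>q_t$ for some $t$.

*2) Scheme S:* This is Scheme G with LHS and a generator satisfying $W_t(\Psi(u))=F_t^{-1}(u_t)$ for $t\le T$. It applies when the hourly totals are independent. Further coordinates may divide each total among the farms.

*3) Scheme M:* Let $m=\lceil1/(4\epsilon)\rceil$ and $\varphi(s)=1-(1-s)^m$. Take an LHS or independent uniform sample in $[0,1]^{nm}$. Split each point into $m$ blocks and apply $\Psi$ to each block, which gives $\xi^{j,1},\dots,\xi^{j,m}$. The $j$th merged scenario is

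$$\bar W_t^j=\max_{i\le m}W_t(\xi^{j,i}),\qquad t=1,\dots,T.$$

Let $\hat p_m(q)$ be the fraction of merged scenarios that exceed $q$ in some hour. Set $\hat p=\varphi^{-1}\circ\hat p_m$ and $\xi^j=\xi^{j,1}$.

In each scheme, $\hat f$ is (1) with the expectation replaced by the average over $\xi^1,\dots,\xi^N$. The SAA problem is

$$\hat\theta_N(\eta)=\min\{\hat f(x):x\in X,\ \hat p(Q^W)\le\eta\}.\tag{3}$$

### B. Convergence Analysis

Write $a\wedge a'=\min\{a,a'\}$. The relative risk error and the cost error are

$$R_N=\frac1\epsilon\sup_q\big|\hat p(q)\wedge2\epsilon-p(q)\wedge2\epsilon\big|,\qquad \Delta_N=\sup_{x\in X}|\hat f(x)-f(x)|.$$

*Proposition 1:* Let $\delta\in(0,1)$ and $y=T+\ln(1/\delta)$, and put

$$\rho=C\cdot\begin{cases}\sqrt{y/(\epsilon N)}&\text{for Scheme G},\\ \sqrt{y/N}+y/(\epsilon N)&\text{for Scheme S},\\ \sqrt{y/N}&\text{for Scheme M}.\end{cases}\tag{4}$$

With probability at least $1-\delta$,

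$$R_N\le\rho\qquad\text{and}\qquad\Delta_N\le C\Gamma\sqrt{\ln(e/\delta)/N}.\tag{5}$$

If $\rho<1/2$, then on this event, for every $\eta\in[0,3\epsilon/2]$,

$$\theta(\eta+\rho\epsilon)-\Delta_N\le\hat\theta_N(\eta)\le\theta(\eta-\rho\epsilon)+\Delta_N,\tag{6}$$

and every feasible solution of (3) has true risk at most $\eta+\rho\epsilon$. In Scheme S with one farm and nonnegative output, $\Delta_N\le\Gamma/N$ holds surely.

*Proof:* See Appendix A. ∎

The risk bounds do not depend on the number of units, buses, or generator coordinates. Scheme G with independent draws is essentially known and is included for comparison. Solving (3) at level $(1-\rho)\epsilon$ gives, on the event above, a schedule that is feasible for the true problem whenever (3) is feasible.

*Corollary 1:* Suppose that $\theta(\epsilon)<\infty$, and let $\rho_N$ be (4) with $\delta=N^{-2}$. Assume one of the following:

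1. $\theta$ is left-continuous at $\epsilon$, and $\eta_N=\epsilon$;
2. $\eta_N=(1+\rho_N)\epsilon$.

Then in each scheme, with probability one, $\hat\theta_N(\eta_N)\to\theta(\epsilon)$, and the distance from any optimal SAA solutions $\hat x_N$ to the true optimal set tends to zero.

*Proof:* By the Borel–Cantelli lemma, (5) and (6) almost surely hold for all large $N$. In both cases, $\limsup\hat\theta_N(\eta_N)\le\theta(\epsilon)$, and $\hat x_N$ has risk at most $(1+2\rho_N)\epsilon$.

Every subsequence has a further subsequence along which $\hat x_N$ converges to some $\bar x\in X$. By lower semicontinuity, $\bar x$ has risk at most $\epsilon$. Along this subsequence $\hat\theta_N(\eta_N)\to f(\bar x)$, so $f(\bar x)\le\theta(\epsilon)$. Hence $\bar x$ is optimal, and both claims follow. ∎

Since $\theta$ is monotone, left continuity fails at no more than countably many levels. It follows from Assumption 1 of [1] when the risk inequality there is made strict. Some such condition is needed at the unrelaxed level. If the only schedule has risk exactly $\epsilon$, independent draws make the SAA problem infeasible with probability tending to $1/2$.

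### C. Optimality of the Rates

*Proposition 2:* Suppose that $W_1,\dots,W_T$ are independent and have continuous distribution functions.

(a) Let $N\le T^2/\epsilon^2$, and let $\hat p$ be the empirical risk of any $N$ equally weighted vectors in $\mathbb R^T$. Then

$$R_N\ge\frac1\epsilon\sup_{q:\,p(q)\le\epsilon}\big(|\hat p(q)-p(q)|\wedge\epsilon\big)\ge c\min\Big\{1,\sqrt{\frac TN}+\frac T{\epsilon N}\Big\}.$$

(b) Let $N\le T^2$, and use any $N$ vectors as the merged scenarios of Scheme M. Then $R_N\ge c\min\{1,\sqrt{T/N}\}$.

*Proof:* See Appendix B. ∎

Thus, in the range of (a), LHS is optimal up to a constant among all equally weighted scenario sets, random or deterministic. The statement concerns one set that serves all levels up to $2\epsilon$. It does not address unequal weights, sets tuned to a single level or instance, or larger $N$.

For uniform $W$, part (a) shows that every $N$-point set in $[0,1]^T$ with $T\le N\le T^2$ has star discrepancy at least $c\sqrt{T/N}$. This matches the upper bound of Heinrich et al. [22]. The lower bound of Hinrichs [23], reproved by Steinerberger [24], has order $T/N$ in this range. A recent preprint of Dick [25] shows, as we recall it, that the exponent $1/2$ cannot be improved in bounds polynomial in $T$. We do not use that result.

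## IV. METHOD TO SOLVE THE SAA PROBLEM

Schemes G and S use the formulation of [1] unchanged. In Scheme M, the sample chance constraint at level $\eta\le1$ is

$$\bar W_t^j-Q_t^W\le M_0z_j\ \ (\forall t,j),\qquad\sum_jz_j\le N\varphi(\eta),\qquad z_j\in\{0,1\},$$

where $M_0$ is a sufficiently large number. This has the same form as in [1], so the strong formulation of Luedtke et al. [26] applies. Merging needs $Nm$ wind draws. It reduces the size of the integer program, not the number of draws.

## V. CONCLUSION

We replaced the qualitative convergence result for the CCTS program by finite-sample bounds that include LHS. Stratification improves the rate when the hours are independent, and merging removes the dependence on the risk level under arbitrary dependence. Both rates are optimal in the settings of Proposition 2. The constants were not optimized, and no computational experiments are reported.

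## APPENDIX A
## PROOF OF PROPOSITION 1

Write $Ph$ for the integral of $h$ over the unit cube, and $P_Nh=N^{-1}\sum_jh(U^j)$. The sample is either LHS or independent. We use the following theorem of Carlen, Lieb, and Loss [17]. For a nonnegative $N\times N$ matrix $(a_{ji})$ and a uniform permutation $\pi$,

$$E\prod_ja_{j\pi(j)}\le\prod_j\Big(\frac1N\sum_ia_{ji}^2\Big)^{1/2}.\tag{7}$$

*Lemma 1:* For every measurable $h$, in every dimension,

$$E\,e^{NP_Nh}\le(Pe^{2h})^{N/2}.\tag{8}$$

If $P(e^{|h|}-1)\le v$ with $v>0$, then for every $z>0$,

$$\Pr\Big(|(P_N-P)h|>\sqrt{8vz/N}+4z/N\Big)\le2e^{-z}.\tag{9}$$

*Proof:* For independent draws, (8) is the Cauchy–Schwarz inequality. For LHS, we show that $E\prod_jg_j(U^j)\le\prod_j\|g_j\|_{L^2}$ for nonnegative functions $g_j$.

In dimension one, let $a_{ji}$ be the mean of $g_j$ on the $i$th stratum. The left side equals $E\prod_ja_{j\pi(j)}$, so (7) and Jensen's inequality give the claim. In dimension $n$, condition on the first $n-1$ coordinates of all points and apply the one-dimensional case to the last coordinate. Then apply the induction hypothesis to the functions $u\mapsto\|g_j(u,\cdot)\|_{L^2}$. Taking $g_j=e^h$ gives (8).

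For $|\lambda|\le1$, we have $e^{\lambda h}\le1+\lambda h+\lambda^2(e^{|h|}-1)$, and hence $Pe^{\lambda(h-Ph)}\le e^{\lambda^2v}$. By (8),

$$Ee^{\lambda N(P_N-P)h}\le e^{2N\lambda^2v}\qquad(|\lambda|\le1/2).$$

Markov's inequality with $\lambda=\pm\min\{1/2,\sqrt{z/(2Nv)}\}$ gives (9). ∎

A *bracket* is a pair of measurable functions $0\le g^-\le g^+$. It contains $g$ if $g^-\le g\le g^+$.

*Lemma 2:* Let $\mathcal G$ be a class of measurable functions and let $s>0$. Suppose that, for every integer $k\ge0$, the class is covered by at most $e^{2T(k+1)}$ brackets with

$$P(e^{g^+-g^-}-1)\le s2^{-k},$$

and that $g^-=0$ when $k=0$. Then, with probability at least $1-\delta$,

$$\sup_{g\in\mathcal G}|(P_N-P)g|\le C\big(\sqrt{sy/N}+y/N\big).$$

*Proof:* For each $g$ and $k$, choose a bracket $(g_k^-,g_k^+)$ containing $g$, and put $g_{-1}^\pm=0$. Consider the links $h=g_k^\pm-g_{k-1}^\pm$.

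For $k\ge1$, both brackets contain $g$, so $|h|$ is pointwise at most the larger of their widths. Thus $P(e^{|h|}-1)\le3s2^{-k}$. This also holds for $k=0$.

There are at most $2e^{4T(k+1)}$ links at level $k$. Apply (9) to each of them with

$$z_k=(k+1)\big(4T+2+\ln(1/\delta)\big)\le6(k+1)y.$$

The total failure probability is at most $4\delta\sum_{k\ge0}e^{-2(k+1)}<\delta$.

For any $K\ge0$, we have

$$(P_N-P)g_K^--s2^{-K}\le(P_N-P)g\le(P_N-P)g_K^++s2^{-K}.$$

Summing the links up to level $K$ therefore gives

$$|(P_N-P)g|\le C\sqrt{sy/N}+C(K+1)^2y/N+s2^{-K}.$$

Take the least $K\ge0$ with $4^K\ge sN/y$. Then $s2^{-K}\le\sqrt{sy/N}$ and $(K+1)^2\le3\cdot2^K\le3+6\sqrt{sN/y}$, which proves the bound. ∎

In the next two lemmas, brackets are indexed by vectors in $\mathbb Z_+^T$ with sum at most $T2^k$. The number of such vectors is

$$\binom{T2^k+T}{T}\le\big(e(2^k+1)\big)^T\le e^{2T(k+1)}.\tag{10}$$

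*Lemma 3:* In Scheme G, for every $\eta>0$, with probability at least $1-\delta$,

$$\sup_{q:\,p(q)\le\eta}|\hat p(q)-p(q)|\le C\big(\sqrt{\eta y/N}+y/N\big).$$

*Proof:* Let $V_t(r)=\{u:W_t(\Psi(u))>r\}$. Fix $k$, put $\kappa=\eta2^{-k}/T$, and take $q$ with $p(q)\le\eta$. Starting from $L_0=\emptyset$, define for $t=1,\dots,T$

$$l_t=\big\lfloor P(V_t(q_t)\setminus L_{t-1})/\kappa\big\rfloor.$$

Let $A_t$ and $B_t$ be the intersection and the union of all sets $V_t(r)$ with $\lfloor P(V_t(r)\setminus L_{t-1})/\kappa\rfloor=l_t$. Put $L_t=L_{t-1}\cup A_t$.

The sets $V_t(r)$ are nested. Hence $A_t$ and $B_t$ are measurable, and

$$l_t\kappa\le P(A_t\setminus L_{t-1})\le P(B_t\setminus L_{t-1})\le(l_t+1)\kappa.$$

With $H=\bigcup_tB_t$, it follows that

$$L_T\subseteq\bigcup_tV_t(q_t)\subseteq H,\qquad P(H\setminus L_T)\le T\kappa=\eta2^{-k}.$$

The pair $(L_T,H)$ is determined by $(l_1,\dots,l_T)$, and $\kappa\sum_tl_t\le P(L_T)\le\eta$. Thus (10) bounds the number of pairs.

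Use the brackets $(\mathbf 1_{L_T},\mathbf 1_H)$ for $k\ge1$. For $k=0$, use $(0,\mathbf 1_H)$ and note that $P(H)\le2\eta$. Lemma 2 applies with $s=4\eta$. ∎

For Scheme S, put $a_t=1-F_t(q_t)$. Then hour $t$ is violated exactly when $u_t>1-a_t$. For $a\in[0,1]^T$, let

$$K_a(u)=\sum_t\mathbf 1\{u_t>1-a_t\},\qquad O_a=(K_a-1)^+.$$

The violation indicator is $K_a-O_a$.

*Lemma 4:* In Scheme S, for $0<\eta\le1/2$, with probability at least $1-\delta$,

$$\sup_{a:\,\sum_ta_t\le\eta}|(P_N-P)(K_a-O_a)|\le C\big(\eta\sqrt{y/N}+y/N\big).$$

*Proof:* Each coordinate has exactly one point in each stratum. Hence $|(P_N-P)K_a|\le T/N$ for every $a$.

To bracket $O_a$, put $\kappa=\eta2^{-k}/T$, $a_t^-=\kappa\lfloor a_t/\kappa\rfloor$, and $a_t^+=a_t^-+\kappa$. Then $O_{a^-}\le O_a\le O_{a^+}$ and $\sum_ta_t^+\le2\eta\le1$. The number of brackets is bounded by (10).

The difference $O_{a^+}-O_{a^-}$ is positive only if there are hours $t\ne t'$ with

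$$u_t\in(1-a_t^+,1-a_t^-]\quad\text{and}\quad u_{t'}>1-a_{t'}^+.$$

In that case the difference is at most $K_{a^+}-1$. Given these two events, independence of the coordinates under $P$ bounds the mean of $e^{K_{a^+}-1}$ by

$$e\prod_{r\ne t,t'}\big(1+(e-1)a_r^+\big)\le e^e<16.$$

Summing over $t$ and $t'$ gives

$$P(e^{O_{a^+}-O_{a^-}}-1)\le16\cdot T\kappa\cdot2\eta=32\eta^22^{-k}.$$

The same argument gives $P(e^{O_{a^+}}-1)\le16(2\eta)^2$, so we may use $(0,O_{a^+})$ when $k=0$. Lemma 2 applies with $s=64\eta^2$. ∎

We now prove the proposition. We allow failure probability $\delta/2$ for the risk bound and $\delta/2$ for the cost bound. Note that $R_N\le2$ always.

*Step 1: Scheme G.* We may assume $y\le\epsilon N$. Apply Lemma 3 for each $i\ge0$, with $\eta=2^i\epsilon$ and failure probability $\delta2^{-i-2}$. The corresponding value of $y$ is at most $3\cdot2^iy$. Thus, for all $q$,

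$$|\hat p(q)-p(q)|\le\rho'\max\{p(q),\epsilon\},\qquad\rho'=C\sqrt{y/(\epsilon N)}.$$

Suppose that $\rho'\le1/3$. The error is at most $3\rho'\epsilon$ when $p(q)\le3\epsilon$, and otherwise both $p(q)$ and $\hat p(q)$ are at least $2\epsilon$. If $\rho'>1/3$, use $R_N\le2$. In either case, $R_N\le6\rho'$.

*Step 2: Scheme S.* For $\epsilon>1/8$, Step 1 suffices. Otherwise, apply Lemma 4 with $\eta=4\epsilon$, and call its bound $d$. This covers all $q$ with $\sum_ta_t\le\eta$.

If $\sum_ta_t>\eta$, scale $a$ down to a vector with sum $\eta$. Its violation set is smaller and has probability at least $1-e^{-\eta}\ge3\epsilon$. Hence $p(q)\ge3\epsilon$ and $\hat p(q)\ge3\epsilon-d$. Therefore $R_N\le d/\epsilon$.

*Step 3: Scheme M.* Under the uniform law on $[0,1]^{nm}$, the $m$ blocks are independent. The merged vector therefore has risk $\varphi(p(q))$. Lemma 3, applied to this vector with $\eta=1$, gives

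$$\sup_q|\hat p_m(q)-\varphi(p(q))|\le C\big(\sqrt{y/N}+y/N\big).$$

For $0\le s\le2\epsilon\wedge1$, we have

$$\varphi'(s)\ge m\big(1-2\epsilon(m-1)\big)\ge m/2\ge1/(8\epsilon).$$

Since $\varphi$ is increasing, it follows that $R_N\le8\sup_q|\hat p_m(q)-\varphi(p(q))|$. The term $y/N$ can be absorbed because $R_N\le2$.

*Step 4: Cost error.* For $0\le z\le\bar q$,

$$(z-w)^+=(-w)^++\int_0^z\mathbf 1\{w<r\}\,dr.$$

Consequently,

$$\Delta_N\le|(P_N-P)Y|+\sum_{t,b}\gamma_t\int_0^{\bar q}\big|(P_N-P)\mathbf 1\{w_{bt}<r\}\big|\,dr.\tag{11}$$

Inequality (8) and the standard equivalences for sub-Gaussian variables [27, Prop. 2.5.2] give

$$\|(P_N-P)h\|_{\psi_2}\le C\|h\|_{\psi_2}/\sqrt N.$$

By Minkowski's inequality, $\|\Delta_N\|_{\psi_2}\le C\Gamma/\sqrt N$, which yields the cost bound in (5). In Scheme S with one nonnegative farm, $Y=0$ and each integrand in (11) is at most $1/N$. Hence $\Delta_N\le\Gamma/N$.

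*Step 5: Optimal values.* If $R_N\le\rho<1/2$ and $\eta\le3\epsilon/2$, then $\eta+\rho\epsilon<2\epsilon$. Therefore

$$p(q)\le\eta-\rho\epsilon\ \Longrightarrow\ \hat p(q)\le\eta\ \Longrightarrow\ p(q)\le\eta+\rho\epsilon.$$

Minimizing over the three nested feasible sets gives (6) and the feasibility statement. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

The first inequality in (a) is immediate from the definition of $R_N$. Put $\epsilon_0=\epsilon/5$ and

$$d=\sup_{q:\,p(q)\le\epsilon_0}|\hat p(q)-p(q)|.$$

It suffices to prove that

$$d\ge c\min\{\epsilon_0,\ \epsilon_0\sqrt{T/N}+T/N\}.\tag{12}$$

Here $P$ denotes the law of $W$, and $\hat P$ denotes the empirical law of the given vectors.

For $0<a\le\epsilon_0/T$, choose $\tau_t$ with $P(W_t>\tau_t)=a$. For a set $S$ of hours, let $q^S$ equal $\tau_t$ on $S$ and $+\infty$ elsewhere. Then

$$p(q^S)=1-(1-a)^{|S|}\le\epsilon_0,\qquad(1-a)^T\ge4/5.$$

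*Step 1: The term $T/N$.* Take $a=\min\{1/(2N),\epsilon_0/T\}$. Let $A$ be a minimal set of hours with $\hat p(q^A)=\hat p(q^{\{1,\dots,T\}})$.

By minimality, each hour in $A$ is the only violated hour of $A$ in some scenario. Hence $\hat p(q^A)\ge|A|/N\ge2a|A|$, and so $d\ge a|A|$.

Adding the remaining hours leaves $\hat p$ unchanged and raises $p$ by at least $\frac45a(T-|A|)$. Hence $2d\ge\frac45a(T-|A|)$. Together, these bounds give $d\ge aT/4$, which proves (12) when $N\le T/\epsilon_0^2$.

From now on, $T/\epsilon_0^2<N\le T^2/(25\epsilon_0^2)$. In particular, $T>25$. It remains to show that $d\ge c\epsilon_0\sqrt{T/N}$.

*Step 2: Test functions.* Take $a=\epsilon_0/T$ and two disjoint sets of hours $I,J$, each of size $\ell=\lfloor T/2\rfloor$. Put

$$\mu=(a\ell)^2\ge\epsilon_0^2/9,\qquad Z=\{t\in I\cup J:W_t>\tau_t\}.$$

If $d>\mu/100$, we are done, because $\epsilon_0>\sqrt{T/N}$. So assume $d\le\mu/100$.

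For every $z\in[0,1]^{I\cup J}$,

$$\Big|(\hat P-P)\prod_{t\in Z}z_t\Big|\le d.\tag{13}$$

Indeed, the product is the probability that $Z$ misses a random set $S$ that contains each $t$ independently with probability $1-z_t$. Averaging $|\hat p(q^S)-p(q^S)|\le d$ over $S$ gives (13).

For $K\subseteq I$, let $\mathcal M_K$ be the event that $Z$ meets both $K$ and $J$. By inclusion–exclusion and (13),

$$P(\mathcal M_K)\le\mu|K|/\ell,\qquad\hat P(\mathcal M_K)\le\mu|K|/\ell+3d.\tag{14}$$

In particular, $\hat P(\mathcal M_I)\le2\mu$. The function

$$\psi=2^{-|Z|}\mathbf 1_{\mathcal M_I}=\big(2^{-|Z\cap I|}-\mathbf 1\{Z\cap I=\emptyset\}\big)\big(2^{-|Z\cap J|}-\mathbf 1\{Z\cap J=\emptyset\}\big)$$

is a signed sum of four products of the form (13). The event $|Z\cap I|=|Z\cap J|=1$ shows that $P\psi\ge\mu/5$. Therefore $\hat P\psi\ge\mu/5-4d$.

*Step 3: A sparse graph.* For every scenario in $\mathcal M_I$, choose one pair in $(Z\cap I)\times(Z\cap J)$. These pairs form a bipartite graph with at most $2\mu N$ edges. Put $D=32\mu N/\ell$, so that

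$$10<D\le16\epsilon_0^2N/T.$$

Let $K\subseteq I$ consist of the vertices of degree greater than $D$. Then $|K|\le\ell/16$. Delete the edges at $K$, and call the remaining edge set $\mathcal E$.

A scenario whose pair was deleted lies in $\mathcal M_K$, and $\psi\le1/4$. By (14), the scenarios whose pair survives contribute at least

$$\frac\mu5-4d-\frac14\Big(\frac\mu{16}+3d\Big)\ge\frac\mu8\tag{15}$$

to $\hat P\psi$.

*Step 4: Correlated signs.* Let $\zeta_t$, $t\in J$, be independent uniform signs. Put $\omega=D^{-1/2}$ and

$$\chi_s=\sin\Big(\omega\sum_{t:(s,t)\in\mathcal E}\zeta_t\Big),\qquad s\in I.$$

If $(s,t)\notin\mathcal E$, then $E\chi_s\zeta_t=0$. If $(s,t)\in\mathcal E$, then

$$E\chi_s\zeta_t=\sin\omega\,(\cos\omega)^{\deg(s)-1}\in[\omega/3,\omega].\tag{16}$$

Here we used $\sin\omega\ge2\omega/3$ and $(\cos\omega)^{\deg(s)-1}\ge1-D\omega^2/2=1/2$.

For $A\subseteq I$ and nonempty $B\subseteq J$, write $\chi_A$ and $\zeta_B$ for the products over these sets. Flipping one sign in $B$ reverses $\zeta_B$ and changes $\chi_A$ by at most $2|A|\omega$. Hence

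$$|E\chi_A\zeta_B|\le|A|\omega.\tag{17}$$

Let $\sigma,\sigma'$ be two further independent uniform signs, and let $\lambda=1/100$. Taking the expectation over all signs, define

$$\Phi(Z)=E\Big[\sigma\sigma'\prod_{s\in Z\cap I}\frac{1+\lambda\sigma\chi_s}2\prod_{t\in Z\cap J}\frac{1+\lambda\sigma'\zeta_t}2\Big].$$

By (13), $|(\hat P-P)\Phi|\le d$. Expanding the products gives

$$\Phi(Z)=2^{-|Z|}\sum_{\substack{A\subseteq Z\cap I,\ B\subseteq Z\cap J\\ |A|,\,|B|\ \text{odd}}}\lambda^{|A|+|B|}\,E\chi_A\zeta_B.$$

Let $\Phi_1$ collect the terms with $|A|=|B|=1$, and let $\Phi_2=\Phi-\Phi_1$.

All terms of $\Phi_1$ are nonnegative. By (15) and (16), $\hat P\Phi_1\ge\lambda^2\omega\mu/24$. Under $P$, each edge lies in $Z$ with probability $a^2$, and $a^2N\le1/25$. Hence

$$P\Phi_1\le\tfrac14\lambda^2\omega a^2|\mathcal E|\le\lambda^2\omega\mu/50.$$

Every term of $\Phi_2$ has $|A|+|B|\ge4$, so $\lambda^{|A|+|B|}\le16\lambda^42^{-|A|-|B|}$. Also, $\Phi_2$ vanishes outside $\mathcal M_I$. By (17),

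$$|\Phi_2|\le16\lambda^4\omega\,|Z|(3/4)^{|Z|}\,\mathbf 1_{\mathcal M_I}\le32\lambda^4\omega\,\mathbf 1_{\mathcal M_I}.$$

Thus $|(\hat P-P)\Phi_2|\le96\lambda^4\omega\mu$. Combining these estimates,

$$d\ge\lambda^2\omega\mu\Big(\frac1{24}-\frac1{50}-96\lambda^2\Big)\ge10^{-6}\omega\mu\ge\frac{10^{-6}}{36}\,\epsilon_0\sqrt{T/N}.$$

This proves (12), and hence (a).

*Step 5: Part (b).* The coordinatewise maximum of $m$ independent copies of $W$ again has independent continuous coordinates. Its risk is $\varphi\circ p$. Applying (a) to this law at level $1/5$ gives a vector $q$ with

$$\varphi(p(q))\le1/5,\qquad|\hat p_m(q)-\varphi(p(q))|\ge c\min\{1,\sqrt{T/N}\}.$$

Since $\varphi(\epsilon)\ge1-e^{-1/4}>1/5$, we have $p(q)\le\epsilon$. The function $\varphi$ is $m$-Lipschitz, and $m\le2/\epsilon$. Therefore

$$|\hat p(q)-p(q)|\ge c\,\epsilon\min\{1,\sqrt{T/N}\},$$

which proves (b). ∎

## REFERENCES

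[1] Q. Wang, Y. Guan, and J. Wang, "A chance-constrained two-stage stochastic program for unit commitment with uncertain wind power output," *IEEE Trans. Power Syst.*, vol. 27, 2012.

[2] B. K. Pagnoncelli, S. Ahmed, and A. Shapiro, "Sample average approximation method for chance constrained programming: theory and applications," *J. Optim. Theory Appl.*, vol. 142, 2009.

[3] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[4] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[5] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

[6] J. Barrera, T. Homem-de-Mello, E. Moreno, B. K. Pagnoncelli, and G. Canessa, "Chance-constrained problems and rare events: an importance sampling approach," *Math. Program.*, vol. 157, 2016.

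[7] J. Blanchet, F. Zhang, and B. Zwart, "Efficient scenario generation for heavy-tailed chance constrained optimization," *Stoch. Syst.*, vol. 14, 2024.

[8] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344, 2026.

[9] J. Brakensiek and V. Guruswami, "Redundancy is all you need (for CSP sparsification)," arXiv:2411.03451, 2024.

[10] S. Lovett, R. Meka, and Y. Wang, "Moonflowers and efficient code sparsification," arXiv:2605.08676, 2026.

[11] M. D. McKay, R. J. Beckman, and W. J. Conover, "A comparison of three methods for selecting values of input variables in the analysis of output from a computer code," *Technometrics*, vol. 21, 1979.

[12] M. Stein, "Large sample properties of simulations using Latin hypercube sampling," *Technometrics*, vol. 29, 1987.

[13] T. Homem-de-Mello, "On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling," *SIAM J. Optim.*, vol. 19, 2008.

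[14] S. S. Drew and T. Homem-de-Mello, "Some large deviations results for Latin hypercube sampling," *Methodol. Comput. Appl. Probab.*, vol. 14, 2012.

[15] M. Gnewuch and N. Hebbinghaus, "Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples," *Ann. Appl. Probab.*, vol. 31, 2021.

[16] B. Doerr, C. Doerr, and M. Gnewuch, "Probabilistic lower bounds for the discrepancy of Latin hypercube samples," in *Contemporary Computational Mathematics*. Springer, 2018.

[17] E. Carlen, E. H. Lieb, and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, vol. 13, 2006.

[18] C. Aistleitner, "Covering numbers, dyadic chaining and discrepancy," *J. Complexity*, vol. 27, 2011.

[19] K. H. Thompson, "Estimation of the proportion of vectors in a natural population of insects," *Biometrics*, vol. 18, 1962.

[20] Y. Deng, H. Jia, S. Ahmed, J. Lee, and S. Shen, "Scenario grouping and decomposition algorithms for chance-constrained programs," *INFORMS J. Comput.*, vol. 33, 2021.

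[21] B. Barak et al., "Beating the random assignment on constraint satisfaction problems of bounded degree," in *Proc. APPROX/RANDOM*, 2015.

[22] S. Heinrich, E. Novak, G. W. Wasilkowski, and H. Woźniakowski, "The inverse of the star-discrepancy depends linearly on the dimension," *Acta Arith.*, vol. 96, 2001.

[23] A. Hinrichs, "Covering numbers, Vapnik–Červonenkis classes and bounds for the star-discrepancy," *J. Complexity*, vol. 20, 2004.

[24] S. Steinerberger, "An elementary proof of a lower bound for the inverse of the star discrepancy," *J. Complexity*, vol. 75, 2023.

[25] J. Dick, preprint on optimal polynomial tractability exponents for the inverse star discrepancy, 2026 (cited from memory).

[26] J. Luedtke, S. Ahmed, and G. Nemhauser, "An integer programming approach for linear programs with probabilistic constraints," *Math. Program.*, vol. 122, 2010.

[27] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
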